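# Population Size Thresholds for Elitist Evolutionary Multitasking on Tasks With a Strongly Convex Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diffusion gradient descent (DGD) converges geometrically on smooth non-convex tasks that share a minimizer and have a strongly convex sum. This paper determines how much of that guarantee is compatible with elitist selection. We allow arbitrary operators and unlimited memory, but reveal the value and derivatives of a task at a candidate only if the candidate ranks among the $N$ best evaluated so far on that task. We seek the least $N$ that permits error $\epsilon$ in the worst case, with a number of evaluations polynomial in the dimension and no uniform bound on third derivatives. For one task the answer is 1. Let the condition number $\kappa$ exceed an absolute constant. For two tasks and fixed $\kappa$, the answer is $\Theta(\ln^{2/3}(1/\epsilon))$. For any fixed number of tasks greater than two, it is $\Theta(\sqrt\kappa\ln(1/\epsilon))$, which is the order needed to store an entire run of accelerated gradient descent. We also construct two tasks with dimension-free smoothness constants on which the DGD-based multifactorial evolutionary algorithm, started from an evenly split uniform population, keeps a constant error for exponentially many evaluations with high probability.**

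***Index Terms*—Evolutionary multitasking, elitist selection, diffusion gradient descent, population size, lower bounds.**

## I. INTRODUCTION

Evolutionary multitasking lets several optimization tasks exchange information during one search. Its standard representative is the multifactorial evolutionary algorithm (MFEA) [1]. An offspring in MFEA is evaluated on one task, and its rank on that task decides whether it survives.

Several analyses explain why the exchange can help. Bali *et al.* [2] studied a probabilistic model of the population, and Bai *et al.* [3] treated convex tasks through a multitask gradient method. Liu *et al.* [4] reached non-convex tasks. They showed that when the sum of the tasks is strongly convex, diffusion gradient descent (DGD) approaches the optimums geometrically, up to an error governed by the distances between them. They then built MFEA-DGD, whose reproduction imitates a DGD step, and argued that it inherits this guarantee. The argument leaves out selection. However, transfer frees a task from a local optimum by moving it uphill, and elitist selection tends to discard such moves.

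Existing lower bounds do not settle this conflict. Complexity results for evolutionary transfer and multitasking [5]–[7] concern discrete problems. The closest work to ours is the elitist black-box model of Doerr and Lengler [8], in which an algorithm remembers only its best individuals. That model yields exponential lower bounds for single pseudo-Boolean objectives [8], [9]. In continuous optimization, the classical bound of order $\sqrt\kappa\ln(1/\epsilon)$ [10]–[12] counts evaluations. It does not constrain the population, because one elitist individual can minimize a smooth strongly convex function to any accuracy.

In this study, we adapt the idea of [8] to multitasking and drop the memory restriction, so that selection is the only obstacle. We then determine the population that is needed in the most favorable case of [4], where all optimums coincide. Table I lists the results.

TABLE I: Least population per task for worst-case error $\epsilon$, with condition number $\kappa\ge\kappa_0$ and a budget polynomial in the dimension

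| Number of tasks | Population | Range |
|---|---|---|
| $n=1$ | $1$ | all $\kappa,\epsilon$ |
| $n=2$ | $\Theta(\ln^{2/3}(1/\epsilon))$ | $\kappa$ fixed, $\epsilon\to0$ |
| $n\ge3$, fixed | $\Theta(\sqrt\kappa\ln(1/\epsilon))$ | uniformly in $\kappa$ and $\epsilon\le1/256$ |

The contributions are the following.

- We show that MFEA-DGD does not inherit the geometric convergence of DGD with a dimension-free rate, even for two well-conditioned tasks with the same optimum.
- For two tasks, we give an elitist algorithm and a lower bound that agree on the exponent $2/3$.
- For any fixed $n\ge3$, we show that no choice of operators or initialization saves more than a constant factor over a population so large that nothing is discarded.

Section II defines the model, and Section III states the theorems. Section IV presents the two-task algorithm. Section V constructs the hard problems, and Section VI concludes.

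## II. PRELIMINARIES

This section fixes the problems and the algorithms under consideration. Norms are Euclidean or spectral, and balls are open. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\kappa_0$ is a sufficiently large absolute constant.

### A. Tasks with a strongly convex sum

For $\kappa\ge1$, let $\mathcal F_n(\kappa)$ consist of all tuples of $C^\infty$ functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, in any dimension $d$, that satisfy the following conditions.

**Assumption 1.** *Each task satisfies $\|\nabla^2f_i\|\le\kappa$ and has a Lipschitz Hessian.*

**Assumption 2.** *The sum $F=\sum_if_i$ satisfies $\nabla^2F\succeq I_d$.*

**Assumption 3.** *All tasks have the same unique global minimizer $\theta^*$, and $\|\theta^*\|\le1$.*

The *error* of outputs $\hat\theta_1,\dots,\hat\theta_n$ is $\sum_i(f_i(\hat\theta_i)-f_i(\theta^*))$.

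**Remark 1.** *Assumptions 1 and 2 are those of [4] after scaling, and Assumption 3 removes the residual error in their theorem. DGD is the iteration $\theta_{t+1,i}=\sum_ja_{ij}(\theta_{t,j}-\eta\nabla f_j(\theta_{t,j}))$. With $a_{ij}=1/n$, $\eta=1/\kappa$ and a common start, it is gradient descent on $F/n$. It then keeps one point per task and multiplies the error by at most $1-1/(n\kappa)$ per step.*

### B. Elitist selection

**Definition 1.** *A query is a pair $(i,x)$ of a task and a point. It **survives** if fewer than $N$ earlier queries to task $i$ have a value strictly below $f_i(x)$. In that case the algorithm receives the value and all derivatives of $f_i$ at $x$. Otherwise it learns only that the query was rejected. An **$N$-elitist algorithm** is any randomized adaptive algorithm with this access to the tasks.*

The algorithm may remember every answer and may query one point on several tasks. Its outputs need not have been queried. The model includes every generational scheme that keeps the $N$ best individuals of each task and uses no values of the discarded offspring.

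A rejected query has $N$ strictly better predecessors. Hence *deleting rejected queries from the ranking changes no later verdict*.

**Definition 2.** *The threshold $N_n^*(\kappa,\epsilon)$ is the least $N$ for which some $N$-elitist algorithm reaches error at most $\epsilon$ with probability at least $2/3$ on every problem in $\mathcal F_n(\kappa)$, using a number of queries polynomial in $d$. The polynomial may depend on $n,\kappa,\epsilon$.*

## III. LIMITS OF ELITIST KNOWLEDGE TRANSFER

We first treat random initialization and then let the algorithm choose all of its queries. The number of queries is at most $Q$, and $0<\epsilon\le1/2$.

### A. Random initialization

**Theorem 1.** *For every $d$ and every $N$-elitist algorithm, there is a problem in $\mathcal F_2(\kappa_0)$ on $\mathbb R^d$, with $C$-Lipschitz Hessians and $\theta^*\in d^{-1/2}[-1,1]^d$, such that*

$$\Pr(\text{the first $N$ queries to task 2 have norm}\ge2,\text{ and error}<c)\le(Q+2)e^{-cd}.$$

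*This remains true if the algorithm also receives answers to all queries to task 1, and to all queries to task 2 within distance 1 of an earlier survivor of task 2.*

**Corollary 1.** *Identify the unified space $[0,1]^d$ with $d^{-1/2}[-4,4]^d$. Run MFEA-DGD with $N$ uniformly drawn initial individuals per task and smoothing parameter $\sigma\le0.1$. For large $d$, there is a problem as in Theorem 1 on which, with probability at least $1-e^{-cd}$, the error stays above $c$ for $e^{cd}$ evaluations.*

*Proof.* Selection by factorial rank keeps the $N$ best individuals of each task. Apart from their values, MFEA-DGD uses only values at finite-difference points, which are offspring evaluated on the task of their parent. Such a point lies within $0.8\|\zeta\|/\sqrt d$ of the parent, where $\zeta$ is standard Gaussian. This distance exceeds 1 with probability at most $e^{-cd}$. An initial point has $\mathbb E\|x\|^2=16/3$, so its norm is below 2 with probability at most $e^{-cd}$. A union bound and Theorem 1 give the claim. ∎

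### B. Arbitrary initialization

**Theorem 2.** *Let $n=2$.*

*(i) A deterministic $N$-elitist algorithm reaches error $\epsilon$ on $\mathcal F_2(\kappa)$ with*

$$N\le C\big((\kappa\ln(1/\epsilon))^{2/3}+\kappa^2\ln^2(2\kappa)\big).$$

*It uses only values and gradients, and its number of queries is polynomial in $\kappa$ and $\ln(1/\epsilon)$.*

*(ii) For every $d$ and every $N$-elitist algorithm, some problem in $\mathcal F_2(\kappa_0)$ on $\mathbb R^d$ satisfies*

$$\Pr\big(\text{error}\le e^{-CN^{3/2}}\big)\le\tfrac14+CN^2(Q+2)e^{-cd}.$$

**Theorem 3.** *Let $n\ge3$ and $\kappa\ge\kappa_0$.*

*(i) A deterministic $N$-elitist algorithm with $N\le C\sqrt{n\kappa}\ln(1/\epsilon)$ reaches error $\epsilon$ on $\mathcal F_n(\kappa)$ within $nN$ queries.*

*(ii) For every $N$-elitist algorithm and every $d$ divisible by $16N$, some problem in $\mathcal F_n(\kappa)$ on $\mathbb R^d$ satisfies*

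$$\Pr\big(\text{error}<\tfrac1{16}e^{-CN/\sqrt\kappa}\big)\le\tfrac14+32N(Q+n)e^{-cd/(N\kappa^2)}.$$

Theorem 3(i) is classical. Started at distance $r$ from $\theta^*$, Nesterov's method uses $k$ gradients of $F$ and leaves a gap of at most $4n\kappa r^2/k^2$ [11]. For $k=\lceil6\sqrt{n\kappa}\rceil$, the gap is at most $r^2/9$ and the new squared distance is at most $2r^2/9$. Repeat this $O(\ln(1/\epsilon))$ times, and let $N$ be the total number of steps, so that no query is rejected. The other statements are proved in Sections IV and V.

**Remark 2.** *(Thresholds) Letting $d\to\infty$ in the lower bounds gives the last two rows of Table I. The first row holds because gradient descent on one task never increases its value.*

**Remark 3.** *(Interpretation) A query that is already nearly optimal for a task occupies a place in that task's population for the rest of the search. After $N$ such queries, the task can no longer guide the others. With two tasks, an algorithm can postpone consulting the second task, but then it risks following the first into a false optimum. Balancing these two costs gives the exponent $2/3$. With three tasks, it must also guess which task to consult.*

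**Remark 4.** *(Scope) The lower bounds are worst-case statements in high dimension, and some of the hard tasks have plateaus. The Hessian Lipschitz constant is absolute in Theorem 1, but it depends on $N$ in Theorem 2(ii) and on $N$ and $\kappa$ in Theorem 3(ii). Population restarts and models trained on rejected values lie outside Definition 1. Our results do not contradict the DGD theorem or the experiments of [4].*

## IV. AN ELITIST ALGORITHM FOR TWO TASKS

### A. Overall framework

Divide both tasks by $\kappa$, so that $\|\nabla^2f_i\|\le1$ and the target error is $\epsilon/\kappa$. The algorithm uses values only through differences, so the analysis may assume $f_i(\theta^*)=0$. Smoothness and strong convexity then give

$$\|\nabla f_i\|^2\le2f_i,\qquad\tfrac14\|\nabla F\|^2\le F\le\tfrac\kappa2\|\nabla F\|^2.\tag{1}$$

In particular, $\sqrt{f_i}$ is 1-Lipschitz. Set

$$L=\ln(2\kappa^2/\epsilon),\qquad h=\max\{\ln(20\kappa),(L/\kappa^2)^{1/3}\},\qquad K=\lceil16\kappa h\rceil+2.$$

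When one gradient is small, Algorithm 1 descends on the other task alone. The descent either converges quickly or certifies a point where the neglected task has a substantial gradient. This use of slow descent as a certificate is inspired by Carmon *et al.* [13].

**Algorithm 1** Descent With Deferred Consultation

**Input:** $\kappa,\epsilon$. **Output:** one point for both tasks.

Query both tasks at $x=0$. While $g:=\|\nabla F(x)\|$ exceeds $\sqrt{2\epsilon}/\kappa$, perform the following round with $\delta=e^{-h}g$ and replace $x$ by $x^+$. Then output $x$.

1. If both $\|\nabla f_i(x)\|\ge g/10$, query both tasks at $x^+=x-\nabla F(x)/20$ and end the round. Otherwise label the tasks so that $\|\nabla f_2(x)\|<g/10$.
2. From $y_0=x$, query task 1 along $y_{k+1}=y_k-\frac12\nabla f_1(y_k)$. Write $g_k=\|\nabla f_1(y_k)\|$. Stop when $g_k\le\delta$ or $k=K$.
3. If the last iterate has $g_k\le\delta$, call it $z$. Otherwise let $z=y_k$ for some $1\le k<K$ with $f_1(y_k)-f_1(y_K)\ge2\kappa g_k^2$.
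4. Query task 2 at $z$. If $\|\nabla F(z)\|\le2\delta$, set $x^+=z$ and end the round. Call such a round a *jump*.
5. Otherwise walk back along the polygon from $z$ to $y_1$ in steps of arc length $g_0/4$, the last possibly shorter, querying task 2. Let $x^+$ be the first point, possibly $z$, where $f_2\le f_2(x)+g_0^2/4$. Query task 1 there.

### B. Population size

We analyze the algorithm as if all queries were answered, and then check that they all survive. Call the two initial queries, and the query in Step 4 of each jump, *exceptional*.

**Lemma 1.** *Each round is well defined and makes at most $3K$ queries. Their values are at most $K^2F(x)$, and the non-exceptional values are at least $e^{-3h}F(x)$. Moreover, $F(x^+)\le e^{-1/(13\kappa)}F(x)$, and a jump has $F(x^+)\le e^{-h}F(x)$.*

*Proof.* By (1), we have $\delta^2/8\ge e^{-3h}F(x)$, and a gradient of norm at least $\delta/2$ implies a value of at least $\delta^2/8$. Also, decreasing $F$ by $g^2/25$ gives the stated contraction.

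If the round ends in Step 1, both new gradients have norm at least $g/20\ge\delta$, and $F$ decreases by at least $19g^2/400$. All claims follow.

Otherwise $g_0\ge0.9g>\delta$. Each executed descent step has $g_k>\delta$ and satisfies

$$f_1(y_{k+1})\le f_1(y_k)-\tfrac38g_k^2.\tag{2}$$

On the segment $[y_k,y_{k+1}]$ we have $f_1\le f_1(y_k)$ and $\|\nabla f_1\|\ge g_k/2$. Thus $\delta^2/8\le f_1\le F(x)$ on the whole polygon.

By (1) and (2), the executed steps satisfy $\sum_kg_k^2\le\frac43\kappa g^2$. The polygon therefore has length at most $g\sqrt{K\kappa/3}\le Kg/6$. It follows that Step 5 takes at most $K+1$ steps, so the round makes at most $2K+3\le3K$ queries. It also follows that, on the polygon,

$$\sqrt{f_2}\le\sqrt{F(x)}+Kg/6\le K\sqrt{F(x)}.$$

Suppose that Step 3 finds no point, and put $\Delta_k=f_1(y_k)-f_1(y_K)$. Then (2) gives $\Delta_{k+1}\le(1-\frac3{16\kappa})\Delta_k$ for $1\le k<K$. Hence

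$$\tfrac38\delta^2<\Delta_{K-1}\le e^{-3h}\kappa g^2/2\le\delta^2/40,$$

which is impossible. So $z$ exists. In the second case of Step 3, $F(z)\ge f_1(z)\ge2\kappa\|\nabla f_1(z)\|^2$. By (1), both cases therefore yield

$$\|\nabla f_1(z)\|\le\max\{\delta,\tfrac12\|\nabla F(z)\|\}.\tag{3}$$

In a jump, $F(z)\le2\kappa\delta^2\le8\kappa e^{-2h}F(x)\le e^{-h}F(x)$. Otherwise (3) gives $\|\nabla f_2(z)\|>\delta$. The walk stops no later than $y_1$, because

$$f_2(y_1)-f_2(x)\le gg_0/20+g_0^2/8\le g_0^2/4.$$

Each query of the walk is within $g_0/4$ of a point where $\sqrt{f_2}>g_0/2$, so its value is at least $g_0^2/16\ge\delta^2/8$. Finally, $f_1(x^+)\le f_1(y_1)$ gives

$$F(x^+)\le F(x)-\tfrac38g_0^2+\tfrac14g_0^2\le F(x)-g^2/10.\qquad∎$$

*Proof of Theorem 2(i).* We have $F(0)\le1$, and every executed round starts with $F(x)>e^{-L}$. There are thus at most $13\kappa L+1$ rounds and at most $L/h+3$ exceptional queries.

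By Lemma 1, a non-exceptional query made $t$ rounds before a given query can have a smaller value only if $t<13\kappa(3h+2\ln K)=O(\kappa h)$. Each round has $O(\kappa h)$ queries. Hence every query has $O(\kappa^2h^2+L/h)$ better predecessors. By the choice of $h$, all queries survive for an $N$ of the stated size. At termination, (1) gives $F(x)\le\epsilon/\kappa$. ∎

## V. CONSTRUCTION OF HARD PROBLEMS

In each construction we draw the problem at random and fix the random choices of the algorithm. Averaging then gives one problem with the stated bound.

We use the standard device of hiding random directions in high dimension, as in [12], [14]. A *direction* in $\mathbb R^d$ is a uniform element of $d^{-1/2}\{-1,1\}^d$, and different directions are independent. For fixed $x$ with $\|x\|\le r$, Hoeffding's inequality gives

$$\Pr(\langle v,x\rangle\ge t)\le e^{-dt^2/(2r^2)},\qquad t>0.\tag{4}$$

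### A. Building blocks and proof of Theorem 1

Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$, with a profile independent of $d$, that equals 1 for $\|x\|\le1/2$ and is positive exactly for $\|x\|<1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$. Write $q_z(x)=\frac12\|x-z\|^2$.

Let $B$ be a ball with center $z$ and radius $s$, and put $\bar x=(x-z)/s$. Define a *shift*, a *hill* and a *well* by

$$\begin{aligned}
S_{B,v}(x)&=s^2\chi(\bar x)\big(\tau^2/2-\tau\langle v,\bar x\rangle\big),\\
H_{B,v}(x)&=\psi(\langle v,\bar x\rangle/\tau)\,S_{B,v}(x),\\
W_B(x)&=\tau s^2\chi(\bar x)(1-\|\bar x\|^2).
\end{aligned}$$

Choose the absolute constant $\tau\le1/4$ so small that shifts and wells have Hessians of norm at most $1/8$. Hills have Hessians of norm at most $C$. All three functions vanish outside $B$ together with all their derivatives.

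Put $\lambda=\tau/10$. Let $B^\circ$ and $B^v$ be the balls of radius $\lambda s$ centered at $z$ and $z+\tau sv$. The *cap* of $v$ is $\{x\in B:\langle v,\bar x\rangle\ge\tau/8\}$. It contains $B^v$ and is disjoint from $B^\circ$. The definitions give two properties.

- **(P1)** We have $q_z+S_{B,v}=(1-\chi(\bar x))q_z+\chi(\bar x)q_{z+\tau sv}$ and $H_{B,v}\ge0$. On $B^v$, the shift is affine, $q_z+S_{B,v}=q_{z+\tau sv}$, and $H_{B,v}=0$.
- **(P2)** In $B$ outside the cap, $H_{B,v}=S_{B,v}>0$ and $q_z+S_{B,v}>\lambda^2s^2$. On $B^\circ$, also $H_{B,v}>\lambda^2s^2$.

For (P2), note that outside the cap $S_{B,v}\ge\frac38\tau^2s^2$ when $\|\bar x\|\le1/2$, while $q_z\ge s^2/8$ otherwise.

*Proof of Theorem 1.* Let $B$ be the unit ball, $W=W_{B^v}$, $\alpha=\tau\lambda^2/2$ and $P(x)=\alpha\chi(x/2)\psi(\langle v,x\rangle/\tau)$. Define

$$f_1=q_0+S_{B,v}-H_{B,v}-P-W,\qquad f_2=H_{B,v}+P-W.$$

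The sum has Hessian at least $I_d/2$, and the second and third derivatives of both tasks are bounded by $C$. On $B^v$, the tasks equal $q_{\tau v}-W$ and $-W$. Outside $B^v$, both are at least $-\alpha$. Their unique minimizer is therefore $\tau v$, with value $-2\alpha$. After multiplication by 2, the pair lies in $\mathcal F_2(\kappa_0)$.

Let $E=\{x:\|x\|<2,\ \langle v,x\rangle\ge\tau/8\}$, which contains $B^v$. Compare the true run with the run on

$$\tilde f_1=q_0-\alpha\chi(\cdot/2),\qquad\tilde f_2=\alpha\chi(\cdot/2),$$

which is independent of $v$. Outside $E$, we have $f_1=\tilde f_1$ and $f_2=\tilde f_2+S_{B,v}\ge\tilde f_2$.

Suppose that the first $N$ queries to task 2 have norm at least 2. Until $E$ is hit, the survivors of task 2 in both runs are exactly its queries of norm at least 2. Every answered query to task 2 then has norm at least 1, where the shift vanishes. So the runs agree until $E$ is hit. By (4), the comparison run has a query or output in $E$ with probability at most $(Q+2)e^{-cd}$. If it has none, the error is at least $\alpha$. ∎

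### B. Two tasks

Let $m=\lceil20\sqrt N\rceil$ and $T=2m(2N+1)$. Divide the levels $1,\dots,T$ into $2N+1$ *epochs* of $2m$ consecutive levels. In each epoch, draw $J$ independently and uniformly from $\{1,\dots,m\}$, and call the first $J$ levels *forks*.

Starting from the unit ball $O_1$, use directions $w_j,v_j$ to define nested balls

$$I_j=\begin{cases}O_j^{w_j}&\text{if $j$ is a fork},\\O_j^\circ&\text{otherwise},\end{cases}\qquad O_{j+1}=I_j^{v_j}.$$

The radius of $O_j$ is $r_j=\lambda^{2j-2}$.

Each fork $j$ also receives a *decoy*, which imitates a continuation without forks. With fresh directions $v'_k$, put $I'_j=O_j^\circ$ and $I'_{k+1}=((I'_k)^{v'_k})^\circ$. Let $D_j=\sum_kS_{I'_k,v'_k}$, where $k$ runs from $j$ to the end of the epoch. With $W=W_{O_{T+1}}$, define

$$\begin{aligned}
f_1&=q_0+\sum_{j=1}^TS_{I_j,v_j}+\sum_{j\text{ fork}}\big(S_{O_j,w_j}-H_{O_j,w_j}+D_j\big)-W,\\
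f_2&=\sum_{j\text{ fork}}\big(H_{O_j,w_j}-D_j\big)-W.
\end{aligned}\tag{5}$$

**Lemma 2.** *The pair $(2f_1,2f_2)$ belongs to $\mathcal F_2(\kappa_0)$, and the following statements hold.*

*(a) On $O_j$ we have $f_1\le r_j^2$. In $I_j$ outside the cap of $v_j$, we have $f_1>r_{j+1}^2$.*

*(b) If $j$ is a fork, then $f_2>0$ in $O_j$ outside the cap of $w_j$. Otherwise $f_2=0$ on $O_j\setminus O_{j+1}$.*

*(c) Outside $O_{T+1}$, task 1 exceeds its minimum by at least $\tau\lambda^{4T}$.*

*Proof.* Consider a ball of the true chain or of a decoy, with center $z$ and radius $s$. By induction using (P1) and (P2), $q_0$ and the terms of $f_1$ attached to larger balls sum to $q_z$ on this ball. Outside the next smaller balls, $f_1+W$ is then a pointwise convex combination of $q_z$ and some $q_{z+\tau sv}$. Applying this also to the smaller balls gives $0\le f_1+W\le s^2$ on the whole ball. Together with (P2), this proves (a).

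For a fork $j$, the function $D_j$ vanishes outside $O_j^\circ$. On $O_j^\circ$ it equals $f_1-q_z\le\lambda^2r_j^2$. By (P1) and (P2), the function $H_{O_j,w_j}-D_j$ is nonnegative, vanishes on $I_j$, and is positive in $O_j$ outside the cap. This proves (b).

Both tasks are thus at least $-W$, with equality at the center of $O_{T+1}$. That center is their unique minimizer, and (c) follows.

Finally, a shift is affine on all later balls of its chain. At any point, at most one shift of a chain therefore has a nonzero Hessian. Since $F$ consists of $q_0$, the shifts of the true chain and $-2W$, we get $I_d/2\preceq\nabla^2F\preceq2I_d$. The fork terms of $f_2$ live on the disjoint sets $O_j\setminus I_j$, so $\|\nabla^2f_2\|\le C$. Third derivatives are bounded because all terms except $q_0$ have compact support. ∎

Say that task 2 *carries* the directions $w_j$, task 1 carries the directions $v_j$, and both carry the decoy directions. The ball of a direction is the ball of its shift. A direction is *disclosed* by the first surviving query in its ball to a task that carries it. A run is *regular* if no query or output lies in the cap of a direction that has not been disclosed by an earlier query.

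**Lemma 3.** *For any fixed set of forks, the run is irregular with probability at most $\pi:=CN^2(Q+2)e^{-cd}$.*

*Proof.* Fix all directions except one, say $u$. Its ball does not depend on $u$. Delete from (5) all terms that depend on $u$. Run the algorithm on the resulting pair, but reject and leave out of the ranking every query in the ball of $u$ to a carrier of $u$. This run is independent of $u$.

Outside the cap of $u$, the deletion affects only the carriers, and only in the ball of $u$. For a fork direction, this uses the identity $S=H$ in (P2). The true run therefore makes the same queries up to and including the first one that discloses $u$ or lies in its cap. If there is no such query, the outputs agree too. Apply (4) to these at most $Q+2$ points, and sum over the at most $(m+2)T\le CN^2$ directions. ∎

The caps of the true directions are nested. Hence a regular run discloses these directions in order, each by a query outside its own cap.

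Fix an epoch and number its levels $1,\dots,2m$. Call the epoch *lucky* if the run is regular and discloses $v_{2m}$ before making any query to task 2 in $O_{J+1}$.

**Lemma 4.** *Each epoch is lucky with probability at most $N/m^2+2/m+\pi$.*

*Proof.* We couple the $m$ possible values of $J$. Draw $w_1,\dots,w_m$ and an array of independent directions $u_{j,k}$. Given $J$, let

$$v_k=u_{\min\{k,J\},k},$$

and give the decoy of fork $j$ the directions $v'_k=u_{j-1,k}$ for $k\ge j$. No entry is used twice, so the problem has the right distribution. Fix these directions and everything belonging to other epochs. Write $\mathcal R_j$ for the run with $J=j$. By Lemma 3, the run $\mathcal R_m$ is regular except with probability $\pi$. Assume that it is regular.

For $j<m$, the problems with $J=j$ and $J=m$ agree outside $O_{j+1}$. The continuation of the first inside $O_{j+1}$ is exactly the decoy of fork $j+1$ in the second. Their functions $f_1$ thus agree, with all derivatives, outside two sets: the cap of $w_{j+1}$ in the second problem and the ball $O_{2m+1}$ of the first.

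Suppose that $j<m$ makes the epoch lucky, and let $t_j$ be the time at which $\mathcal R_j$ discloses $v_{2m}$. We claim that $\mathcal R_j$ and $\mathcal R_m$ agree through time $t_j$. As long as they agree up to that time, neither has queried task 2 in $O_{j+1}$. So $w_{j+1}$ is undisclosed in $\mathcal R_m$, and the next query avoids its cap. That query also avoids $O_{2m+1}$, because $\mathcal R_j$ is regular. Its value and answer are therefore the same in both runs, and the claim follows by induction.

By time $t_j$, the common run has made the $m$ queries to task 1 that disclose $v_{m+1},\dots,v_{2m}$ in $\mathcal R_j$. Their values are at most $r_{m+1}^2$. They lie in $O_{j+1}^\circ$, and these balls are disjoint for different $j$.

Let $j$ be the largest lucky value below $m$. The query that discloses $v_j$ in $\mathcal R_j$ also occurs and survives in $\mathcal R_m$. By Lemma 2(a), its value exceeds $r_{m+1}^2$. For every lucky $i<j$, this query lies in the cap of $w_{i+1}$, so it occurs after $t_i$. Each such $i$ therefore supplies $m$ better predecessors, and there are fewer than $N/m$ such $i$. Counting $j$ and $m$ as well, at most $N/m+2$ values of $J$ are lucky. ∎

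*Proof of Theorem 2(ii).* Suppose that a regular run has error below $\tau\lambda^{4T}$. By Lemma 2(c), it has an output in $O_{T+1}$, so it has disclosed every true direction.

By Lemma 2(b), each epoch that is not lucky contributes a query to task 2 of value zero before the next epoch is entered. After $N$ such queries no further fork can be disclosed, because the disclosing query would have a positive value. Since the last epoch begins with a fork, more than $N$ of the first $2N$ epochs must be lucky.

Lemmas 3 and 4 and Markov's inequality now bound the probability of error below $\tau\lambda^{4T}$ by

$$\pi+2\left(\tfrac1{400}+\tfrac1{10}+\pi\right)\le\tfrac14+3\pi.$$

The claim follows from $T\le126N^{3/2}$. ∎

### C. Three or more tasks

To obtain the factor $\sqrt\kappa$, we start from a smoothed maximum of affine functions, a technique used in [10], [15]. We then transfer the information on each successive direction to a randomly chosen task.

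For $0<\gamma\le1/2$, set

$$T=16N,\quad s_j=(1-\gamma)^{j/2},\quad M=320/\gamma,\quad\beta=\gamma/4,\quad\mu=\beta/M.$$

Then $\mu M^2=80$ and $\beta\sum_{l\ge j}s_l^2\le s_j^2/4$. For $y\in\mathbb R^T$, write $u_j=y_j/s_j$. With the convention $s_{T+1}=u_{T+1}=0$, define

$$A_j(y)=s_j^2(M/2-u_j)-\beta\sum_{l<j}s_l^2u_l,\qquad1\le j\le T+1.$$

If $i<k$, $u_i\le5$, and $u_l\ge-5$ for all $l>i$, then

$$A_i-A_k=\tfrac M2(s_i^2-s_k^2)-(1-\beta)s_i^2u_i+s_k^2u_k+\beta\sum_{i<l<k}s_l^2u_l\ge(160-12)s_i^2>0.\tag{6}$$

If instead $|u_l-M|\le2$ for all $l\le T$, then every $j\le T$ satisfies

$$A_j-A_{T+1}\le s_j^2\big(2-M/2+(M+2)/4\big)<0.\tag{7}$$

To *smooth* a maximum $A$ of some of these pieces, take its Moreau envelope $\min_{y'}\{A(y')+\frac12\|y-y'\|^2\}$. Then convolve with a fixed smooth probability density supported in $\prod_k[-s_k,s_k]$. The result has Hessian between $0$ and $I_T$, bounded third derivatives, and $k$th partial derivative at most $s_k$ in absolute value.

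Smoothing preserves order and changes an affine function only by a constant. It is also local. The minimizer in the envelope moves coordinate $k$ by at most $s_k$. Hence two such maxima that agree on the box $\|u'-u\|_\infty\le2$ have the same smoothed value at $y$.

Let $G_j$ be the smoothing of $\max_{i\le j}A_i$, and put $G=G_{T+1}$. For $j\le T$, the function $G_j$ depends only on $y_1,\dots,y_j$. Define

$$\Omega_j=\{y:|u_k|<1\text{ for all }k\ge j\}.$$

Locality and (6) show that, on $\Omega_j$,

$$G=G_j,\qquad\text{and}\qquad G=G_{j-1}\ \text{ if }u_i<3\text{ for some }i<j.\tag{8}$$

For the second assertion, apply (6) to the largest such $i$.

Choose smooth functions $a,b:\mathbb R\to[0,1]$. Let $a$ be positive exactly on $(2,\infty)$ and equal to 1 on $[3,\infty)$. Let $b$ be positive exactly on $(-2,2)$ and equal to 1 on $[-1,1]$. Write $y^{(j)}$ for $y$ with coordinate $j$ set to zero, and define

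$$P_j=b(u_j)\prod_{l<j}a(u_l),\qquad H_j=P_j\cdot\big(3s_j^2+G(y)-G(y^{(j)})\big).$$

The sets $\{P_j>0\}$ are disjoint. Wherever $P_j=0$, the function $H_j$ vanishes with all its derivatives.

**Lemma 5.** *We have $s_j^2P_j\le H_j\le5s_j^2P_j$, $\|\nabla^2H_j\|\le C$, and $|\partial_kH_j|\le Cs_k$ for every $k$.*

*Proof.* Where $P_j>0$, we have $|y_j|<2s_j$. The second factor of $H_j$ then lies in $[s_j^2,5s_j^2]$. Its gradient has norm at most $3s_j$, its Hessian has norm at most 2, and its $k$th partial derivative is at most $2s_k$ in absolute value.

Write $P_j=\prod_lp_l(u_l)$. Each $1-p_l$ is nonnegative with bounded second derivative, so $(p_l')^2\le C(1-p_l)$. Therefore

$$\|\nabla_uP_j\|^2\le C\sum_l(1-p_l)\prod_{k\ne l}p_k\le C,$$

since the sum is the probability of exactly one failure in independent trials with success probabilities $p_l$. The same argument with exactly two failures bounds the Frobenius norm of the off-diagonal part of $\nabla_u^2P_j$. Its diagonal entries are bounded as well. As $s_l\ge s_j$ for $l\le j$, we obtain $\|\nabla_yP_j\|\le C/s_j$ and $\|\nabla_y^2P_j\|\le C/s_j^2$. The product rule, with $\partial_kP_j=0$ for $k>j$, gives the claims. ∎

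Now split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_T$ of dimension $d/T$, and draw a direction $v_k$ in each block. Substitute

$$y_k(x)=\chi\big(x_k/(Rs_k)\big)\langle v_k,x_k\rangle,\qquad R=C/\mu.$$

This cutoff controls distant queries, in the spirit of [14]. We have $|y_k|\le\|x_k\|$, $\|\nabla y_k\|\le C$ and $\|\nabla^2y_k\|\le C/(Rs_k)$.

The Hessian of $G(y(x))$ is a positive semidefinite matrix of norm at most $C$ plus a block diagonal matrix with blocks $\partial_kG\,\nabla^2y_k$. Choose the constant in $R$ so that the latter has norm at most $\mu/4$ and $R\ge8M$. By Lemma 5, each $H_j(y(x))$ also has Hessian of norm at most $C$.

Let $\theta^*=(Ms_kv_k)_{k\le T}$. Define $F_0(x)=\frac\mu2\|x\|^2+G(y(x))$ plus the constant that makes $F_0(\theta^*)=0$. This constant does not depend on the directions. The function $G$ is at least the smoothing of $A_{T+1}=-\mu M\sum_ks_ky_k$, with equality at $y(\theta^*)$ by (7). Hence

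$$F_0(x)\ge\frac\mu2\sum_ks_k^2(M-u_k)^2.\tag{9}$$

Where $H_j>0$, this gives $F_0\ge\mu M^2s_j^2/8=10s_j^2\ge2H_j$.

Draw *owners* $o_1,\dots,o_T$ independently and uniformly from $\{2,3\}$. Let $W=(\mu/n)W_B$, where $B$ is the ball of radius $s_T$ around $\theta^*$. The tasks are

$$f_1=F_0-\sum_jH_j,\qquad f_i=\sum_{j:\,o_j=i}H_j-W\quad(2\le i\le n).$$

We have $f_1\ge F_0/2$ and $f_i\ge-W$ for $i\ge2$, with equality at $\theta^*$. So $\theta^*$ is the unique minimizer of every task. The sum is $(\mu/2)$-strongly convex, all Hessians have norm at most $C$, and all third derivatives are bounded.

Since $\mu=\gamma^2/1280$, we may choose $\gamma=C/\sqrt\kappa$ so that the rescaled tasks

$$x\mapsto\frac{2f_i(\|\theta^*\|x)}{\mu\|\theta^*\|^2}\tag{10}$$

belong to $\mathcal F_n(\kappa)$. The scaling is the same for every draw.

*Proof of Theorem 3(ii).* We first describe the tasks on the open set where $y(x)\in\Omega_j$. The well vanishes there, because $u_T>M-1$ on $B$. The functions $H_k$ with $k>j$ vanish too. By (8), each $H_l$ with $l<j$ can be written with $G_{j-1}$ in place of $G$. Furthermore,

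$$G(y)-H_j(y)=G_j(y^{(j)})-3s_j^2\prod_{l<j}a(u_l).\tag{11}$$

Indeed, if all $u_l\ge3$ for $l<j$, then $P_j=1$. Otherwise (8) gives $G(y)=G(y^{(j)})$.

On this set, all tasks are therefore given by formulas in $(v_l,o_l)_{l<j}$, apart from the single term $H_j$ in task $o_j$. That term involves only $v_1,\dots,v_j$.

Divide the run into stages $1,2,\dots$. In stage $j$, a *probe* is a query to task 2 or 3 with $u_l>2$ for all $l<j$. The stage ends with the first surviving probe to task $o_j$. In $\Omega_j$, there are three cases for a query to task 2 or 3:

- If it is not a probe, then $H_j$ vanishes at the query with all derivatives.
- If it is a probe to $o_j$, then its value is positive.
- If it is a probe to the other task, then its value and all derivatives are zero.

Call the run *regular* if every query or output made in a stage $j\le T$ lies in $\Omega_j$. Suppose that the first violation occurs in stage $j$ and has $|u_k|\ge1$, where $k\ge j$. All earlier answers can be computed from the owners and $v_1,\dots,v_{k-1}$ by the formulas above, because any earlier probe to $o_k$ in stage $k$ was rejected. So the violating point belongs to a list of at most $Q+n$ points that is independent of $v_k$.

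The inequality $|u_k|\ge1$ requires $\|x_k\|<Rs_k$ and $|\langle v_k,x_k\rangle|\ge s_k$. By (4), the run is thus irregular with probability at most

$$2T(Q+n)e^{-d/(2TR^2)}\le32N(Q+n)e^{-cd/(N\kappa^2)}.\tag{12}$$

Call task 2 or 3 *saturated* once it has received $N$ queries of value zero. In a regular run, a saturated task cannot end a stage. Define a guess $\hat o_j\in\{2,3\}$ by simulating the run with the formulas above, up to the first probe of stage $j$:

- If exactly one of the two tasks is saturated when stage $j$ begins, guess the other.
- If neither is saturated and a probe occurs, guess the task of the first probe.
- In every other case, guess 2.

The guess depends only on $(v_l,o_l)_{l<j}$. Hence the events $\hat o_j\ne o_j$ are independent and have probability $1/2$.

Suppose that a regular run completes $8N$ stages. A wrong guess in one of them can occur only while neither task is saturated, and it adds a query of value zero. There are therefore at most $2N-1$ wrong guesses. By Hoeffding's inequality, this has probability at most $e^{-(2N+1)^2/(4N)}<1/4$.

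Every other regular run has its outputs in $\Omega_{8N+1}$. By (9), (10) and $f_1\ge F_0/2$, its error is at least

$$\frac18\cdot\frac{\sum_{k>8N}s_k^2}{\sum_{k\le T}s_k^2}\ge\frac1{16}(1-\gamma)^{8N}\ge\frac1{16}e^{-CN/\sqrt\kappa}.$$

Together with (12), this proves the theorem. ∎

## VI. CONCLUSIONS

A strongly convex sum and a common optimum let DGD converge with one point per task. Under elitist selection within each task, no fixed population gives this guarantee on a budget polynomial in the dimension. For a fixed condition number above an absolute constant, the population must grow as $\ln^{2/3}(1/\epsilon)$ with two tasks and as $\ln(1/\epsilon)$ with any larger fixed number. Both orders are attained. A guarantee like that of DGD with a fixed population therefore requires information from points that selection would discard.

Three questions remain open: the dependence on $\kappa$ for two tasks, the dependence on $n$ when the number of tasks grows, and the thresholds under a prescribed Hessian Lipschitz constant.
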